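\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[3]

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\begin{document}
\begin{frontmatter}
\title{Dating a change in the Hurst exponent of fractional Brownian motion below the sampling interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

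\begin{abstract}
We show that a change in the Hurst exponent from $H$ to $\tilde H$ can be dated with an error of smaller order than the distance $1/n$ between observations. For a fractional Brownian motion whose moving average kernel switches at the break, this is possible if and only if $H<\tilde H$ and $H\ne 1/2$. It is never possible if the two regimes are independent. When it is possible, the minimax rate is $1/(n\log n)$, and an explicit estimator attains it without knowledge of any parameter. On the scale $1/(2(\tilde H-H)n\log n)$, the likelihood ratio converges to a parameter-free process built from the Bessel function $J_0$, whose score is a centered chi-square variable. This yields the exact asymptotics of the Fisher information and of the Bayes risk.
\end{abstract}
\begin{keyword}
Bessel kernel \sep break date \sep fractional Brownian motion \sep high-frequency data \sep Hurst exponent \sep super-resolution
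\MSC[2020] 60G22 \sep 62M09 \sep 62F12
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
Fractional Brownian motion (fBm) with Hurst exponent $H\in(0,1)$ is the moving average
\[B_t^H=\int_{\R}k_H(t,s)\,dW_s\,,\qquad k_H(t,s)=a_H\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,,\]
of a two-sided Brownian motion $W$, see \cite{mvn}. Here $x_+^{\gamma}=0$ for $x\le 0$, and $a_H>0$ is a normalizing constant. Suppose that the Hurst exponent and the volatility switch from $(H,\sigma)$ to $(\tilde H,\tilde\sigma)$ at an unknown time $\theta$ in a non-degenerate compact interval $\Theta\subset(0,1)$. The path is recorded at the times $j/n$, $0\le j\le n$. We let $n\to\infty$ with $H,\tilde H\in(0,1)$ and $\sigma,\tilde\sigma>0$ fixed, where $\sigma=\tilde\sigma$ is allowed.

\cite{bib} constructs cusum tests for such a change and estimates $\theta$ with an error $\OO_{\P}(\log (n)/\sqrt n)$. His alternative hypothesis leaves the dependence across the break unspecified and admits gradual transitions, since the cusum statistic is insensitive to these details. We ask whether the data can reveal \emph{where between two observation times} the break occurred. The answer depends on exactly these details, and also on the direction of the change.

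We compare two ways to join the regimes. The first uses two independent fBms,
\begin{align}\label{ind}X_t=\sigma B^H_{t\wedge\theta}+\tilde\sigma\big(B^{\tilde H}_{t\vee\theta}-B^{\tilde H}_{\theta}\big)\,.\end{align}
In the second, each shock keeps the kernel that was in force when it arrived,
\begin{align}\label{model}X_t=\sigma\int_{-\infty}^{\theta}k_H(t,s)\,dW_s+\tilde\sigma\int_{\theta}^{\infty}k_{\tilde H}(t,s)\,dW_s\,.\end{align}
This process equals $\sigma B^H$ on $[0,\theta]$, and on $(\theta,1]$ it equals $\tilde\sigma B^{\tilde H}$ plus a process with analytic paths. It is the It\^o multifractional Brownian motion of \cite{aeh} and \cite{lms} with a step function as exponent. Its one-sided version is the switching fBm that \cite{balcerek} use for particle tracking data. Unless stated otherwise, $\P_\theta$ refers to \eqref{model}.

Break dates of piecewise fBms are estimated by \cite{bk} and \cite{fgb}. \cite{mw} estimate H\"older continuous exponents in the It\^o model and test their constancy. For fixed changes in the marginal law or the mean of long-memory sequences, \cite{bwz} and \cite{betken} reach the rate $1/n$. \cite{bs} obtain the same rate for the time of a jump of a fractional process, where the grid prevents any improvement. To the best of our knowledge, no rate faster than $1/n$ has been obtained for a change in the Hurst exponent.

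We prove that $1/n$ cannot be improved in model \eqref{ind}, and that in model \eqref{model} it can be improved if and only if
\begin{align}\label{A}H<\tilde H\quad\text{and}\quad H\neq 1/2\,.\end{align}
Under \eqref{A}, the attainable precision is
\begin{align}\label{delta}\delta_n=\frac{1}{2nL}\,,\qquad L=(\tilde H-H)\log n\,.\end{align}
Up to a bounded term, $2L$ is the logarithm of the variance ratio with which \cite{bib} tells changes in $H$ from changes in $\sigma$. Theorem \ref{thm:rate} gives a feasible estimator with rate $\delta_n$. Theorem \ref{thm:limit} identifies the limit of the likelihood ratio on this scale. It differs from the exponentiated two-sided random walks and Brownian motions of classical change-point theory. The optimality of the rate and the exact Bayes risk follow from it.

The reason for the gain is that, after a change from rough to smooth, the old regime leaves an analytic trace with a singularity at $\theta$. The new regime covers this trace only by noise of relative size $e^{-L}$. It is known that such data support analytic extrapolation of degree proportional to $L$, see \cite{dt}. Our task is to find how well the singularity can be located from the grid. We borrow two ideas from approximation theory. One is the use of potentials with a density constraint for discrete nodes, as in \cite{ds}. The other is the approach of \cite{lub} to limits of reproducing kernels through normal families of entire functions.

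\section{Contrasts and the cases without a gain\label{sec:2}}
We measure time in units of $1/n$ and set $\tau=n\theta$, $\alpha=H-1/2$, $\tilde\alpha=\tilde H-1/2$ and $\R_-=(-\infty,0]$. Positive constants $C$ may change from line to line and depend only on quantities that are kept fixed. Estimates are meant for sufficiently large $n$, and complex powers are principal values.

A \emph{contrast} is a vector $c\in\R^{\{0,\ldots,n\}}$ with $\sum_jc_j=0$, and $\|c\|$ is its Euclidean norm. Set
\[Y(c)=\frac{n^H}{\sigma a_H}\sum_jc_jX_{j/n}\,,\qquad f_c(s)=\sum_jc_j(j-s)_+^{\alpha}\,,\qquad \tilde f_c(s)=\sum_jc_j(j-s)_+^{\tilde\alpha}\,.\]
Since $X_0=0$, the variables $Y(c)$ are all the linear functions of the data. They are centered Gaussian with variance
\begin{align}\label{q}q_\tau(c)=\int_{-\infty}^{\tau}f_c^2+\varepsilon^2\int_\tau^\infty\tilde f_c^{\,2}\,,\qquad\varepsilon=\frac{\tilde\sigma a_{\tilde H}}{\sigma a_H}\,n^{H-\tilde H}\,.\end{align}
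This form is positive definite, as one sees from the last non-zero $c_j$. We write $q_\tau(\cdot,\cdot)$ for its inner product. For $\tau\notin\Z$, let $c^+=(c_j)_{j>\tau}$ and $c^-=(c_j)_{j<\tau}$.

\begin{lem}\label{lem:basic}Fix $\eta\in(0,1/2]$, and let $c$ be a contrast.
\begin{enumerate}
\item[(i)] For $-\infty\le t<\infty$, we have $\sum_{j\ge t+\eta}c_j^2\le C\int_t^\infty f_c^2$. The same holds for $\tilde f_c$.
\item[(ii)] If $\dist(\tau,\Z)\ge\eta$ and $|s-\tau|\le\eta/2$, then
\[\varepsilon^2\|c^+\|^2+\varepsilon^2\tilde f_c(s)^2\le Cq_\tau(c)\,,\qquad f_c(s)^2\le C(1+\alpha^2\varepsilon^{-2})\,q_\tau(c)\,.\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take $\chi\in C_c^\infty(-\eta,\eta)$ with $\chi(0)=1$, and let $\psi(s)=\int_0^\infty y^{-\alpha}\chi''(s-y)\,dy$. Then $\psi$ vanishes on $(-\infty,-\eta]$, and two integrations by parts give $|\psi(s)|\le C(1+|s|)^{-2-\alpha}$. The semigroup property of fractional integrals yields
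\[\int f_c(s)\psi(s-j)\,ds=\Gamma(1+\alpha)\Gamma(1-\alpha)\sum_ic_i\chi(i-j)=\Gamma(1+\alpha)\Gamma(1-\alpha)\,c_j\,.\]
For $j\ge t+\eta$, the Cauchy--Schwarz inequality thus gives $c_j^2\le C\int_t^\infty f_c(s)^2|\psi(s-j)|\,ds$. We sum over $j$ and use that $\sum_j|\psi(s-j)|\le C$.

(ii) The bound for $c^+$ follows from (i). On $[\tau-\eta/2,\tau+\eta/2]$, the Cauchy--Schwarz inequality gives $|f_c''|\le C|\alpha|\|c^+\|$ and $|\tilde f_c''|\le C\|c^+\|$. By Taylor's formula, a function on this interval is bounded by a constant times the sum of its $L^2$-norm on either half and the supremum norm of its second derivative. We use the left half for $f_c$ and the right half for $\tilde f_c$.
\end{proof}

For $\tau\notin\Z$, define contrasts $u_\tau$ and $v_\tau$ by $q_\tau(u_\tau,c)=f_c(\tau)$ and $q_\tau(v_\tau,c)=\varepsilon\tilde f_c(\tau)$ for all $c$. Then
\begin{align}\label{ext}q_\tau(u_\tau)=\sup_{c\ne0}\frac{f_c(\tau)^2}{q_\tau(c)}\,,\qquad q_\tau(v_\tau)=\sup_{c\ne0}\frac{\varepsilon^2\tilde f_c(\tau)^2}{q_\tau(c)}\,.\end{align}
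Since $\partial_\tau q_\tau(c)=f_c(\tau)^2-\varepsilon^2\tilde f_c(\tau)^2$, the Gaussian density $p_\tau$ of the data satisfies
\begin{align}\label{score}\partial_\tau\log p_\tau=\tfrac12\big(Y(u_\tau)^2-q_\tau(u_\tau)\big)-\tfrac12\big(Y(v_\tau)^2-q_\tau(v_\tau)\big)\,.\end{align}
For lower bounds we use the two-point argument. If the laws of the data at $\theta$ and $\theta'$ have total variation distance $d$, then under one of them any given estimator errs by at least $|\theta-\theta'|/2$ with probability at least $(1-d)/2$. Moreover, $2d$ is at most the integral of the square root of the Fisher information between the two points.

\begin{prop}\label{prop:neg}In model \eqref{ind}, and in model \eqref{model} if \eqref{A} fails, there is $a>0$ such that
\[\liminf_{n\to\infty}\,\inf_{\hat\theta}\,\sup_{\theta\in\Theta}\P_\theta\big(|\hat\theta-\theta|\ge a/n\big)>0\,,\]
even if the estimators $\hat\theta$ may use $H,\tilde H,\sigma,\tilde\sigma$.
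\end{prop}
\begin{proof}
Let $\tau$ vary in $[j+1/3,j+2/3]\subset n\Theta$ for an integer $j$. If \eqref{A} fails, then $\alpha^2\varepsilon^{-2}$ is bounded. By Lemma \ref{lem:basic}(ii), \eqref{ext} and \eqref{score}, the Fisher information about $\tau$ is bounded, and the two-point argument applies.

In model \eqref{ind}, take the two endpoints of this interval. Reveal the values of both fBms on the grid, together with $n^H(B^H_\theta-B^H_{j/n})$ and $n^{\tilde H}(B^{\tilde H}_\theta-B^{\tilde H}_{j/n})$. The data are a function of these variables, and this function is the same for both values of $\theta$. Given the grid values, the two additional variables are independent and Gaussian. Their conditional means have second moments at most one. Their conditional variances lie in $[C^{-1},1]$, by Lemma \ref{lem:basic}(i) for the grid of mesh $1/(3n)$. The Kullback--Leibler divergence is therefore bounded, which keeps the total variation distance away from one.
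\end{proof}
From now on, we assume \eqref{A}. Then $\alpha\neq0$, and $\varepsilon$ is a constant multiple of $e^{-L}$.

\section{A feasible estimator of the break date\label{sec:3}}
We need contrasts for which $f_c$ grows as fast as possible to the right of a given point, while the weights stay below $e^L$. The next lemma serves both to construct them and, in Section \ref{sec:4}, to show that no contrast does better. Set $b=2/\pi^2$ and
\[\rho(x)=1-\sqrt{(1-b/x)_+}\,,\qquad G(y,x)=\log\bigg|\frac{\sqrt x+\sqrt y}{\sqrt x-\sqrt y}\bigg|\,,\qquad x,y>0\,.\]
An elementary integration gives $\int_0^\infty\rho(x)x^{-1/2}dx=\pi\sqrt b=\sqrt2$.

\begin{lem}\label{lem:pot}
\begin{enumerate}
\item[(i)] For all $y>0$, we have $\int_0^\infty G(y,x)\rho(x)\,dx\le1$.
\item[(ii)] Let $S$ be entire of exponential type at most $\pi$, with $|S|\le1$ on $\R_-$ and $|S|\le e^L$ on $\R$. Then $\log|S(w)|\le\re\sqrt{8Lw}+\pi\dist(w,\R_-)$ for all $w\in\CC$.
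\end{enumerate}
\end{lem}
\begin{proof}
On $\Omega=\CC\setminus(\R_-\cup[b,\infty))$, define
\[g(w)=\pi\int_0^w\frac{\sqrt{b-t}}{\sqrt t}\,dt\,,\qquad U(w)=\re g(w)-\pi|\im w|\,.\]
The boundary values of $g'$ on both slits are imaginary, and $g(b)=\pi^2b/2=1$. Hence $U$ extends continuously to $\CC$, vanishes on $\R_-$, increases on $[0,b]$ and equals one on $[b,\infty)$. In the upper half-plane, $g(w)=-i\pi w+(i\pi b/2)\log w+\OO(1)$ at infinity. As $U(\bar w)=U(w)$, the function $U$ is bounded.

(i) The upward normal derivative of $U$ at $x>0$ is $-\pi\rho(x)$. Thus $U$ is superharmonic on $\CC\setminus\R_-$, with Laplacian $-2\pi\rho(x)dx$ on the positive axis. Being bounded with zero boundary values, it is the Green potential of $\rho$. The Green function of this domain is $G$, so the integral equals $U(y)\le1$.

(ii) Since $|S(w)|\le e^{L+\pi|\im w|}$, the subharmonic function $\log|S(Lw)|-L\re g(w)$ is bounded above on $\Omega$. It is non-positive on the slits, and hence everywhere by the Phragm\'en--Lindel\"of principle. Next, $g'(t)^2-2/t=-\pi^2$, and $g'(t)/\sqrt{2/t}=\sqrt{1-t/b}$ has positive real part. Therefore $|g'(t)-\sqrt{2/t}|\le\pi$. Integrating from the point of $\R_-$ nearest to $w$ gives $\re g(w)\le\re\sqrt{8w}+\pi\dist(w,\R_-)$, and (ii) follows by scaling.
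\end{proof}

Fix $\kappa\in(0,1/2)$. For a large bandwidth $m$ and a location $t\in[0,n-m^2]$, define
\[x_k=\lceil t+y_k\rceil-t\,,\qquad\text{where}\quad\int_0^{y_k}\rho(x/m)\,dx=k\,,\quad k\ge1\,.\]
Since $\rho\le1$, the numbers $t+x_k$ are distinct integers, $x_k\ge k$, and
\begin{align}\label{count}\Big|\#\{k:x_k\le y\}-\int_0^y\rho(x/m)\,dx\Big|\le2\,,\qquad y>0\,.\end{align}
Starting at $k=1$, form four consecutive blocks of indices $A_1,\ldots,A_4$, each as short as possible subject to $\beta_l:=2\sum_{k\in A_l}x_k^{-1/2}\ge\kappa\sqrt{2m}$. By \eqref{count},
\[2\sum_{x_k\le am}x_k^{-1/2}=2\sqrt m\int_0^a\rho(x)x^{-1/2}dx+\OO(1)\,.\]
As $4\kappa<2$, the blocks exist for large $m$ and use only points $x_k\le Cm$. Also, $\beta_l\le\kappa\sqrt{2m}+2$. Set
\begin{align}\label{r}\Pi_l(\zeta)=\prod_{k\in A_l}\frac{\sqrt{x_k}+\zeta}{\sqrt{x_k}-\zeta}\,,\qquad r(w)=\prod_{l=1}^4\frac{\Pi_l(\sqrt w)-\Pi_l(-\sqrt w)}{2\beta_l\sqrt w}=\sum_k\frac{d_k}{x_k-w}\,.\end{align}
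The four factors are rational analogues of Chebyshev polynomials of the second kind, compare \cite{be}. Each is even in $\sqrt w$ and thus rational in $w$. It has simple poles at the points of its block, equals one at zero and is $\OO(1/|w|)$ at infinity. This justifies the expansion in \eqref{r} and shows that $\sum_kd_k=0$. The \emph{filter} $c^t$ is the contrast with weight $d_k$ at the site $t+x_k$.

\begin{lem}\label{lem:filter}For large $m$, and uniformly in $t$, we have $\|c^t\|\ge1/2$ and $\sum_k|d_k|\le m^Ce^m$. For real $z<2m$,
\begin{align}\label{Phi}f_{c^t}\Big(t+\frac{z}{2m}\Big)=-\frac{\sin(\pi\alpha)}{\pi(2m)^{\alpha+1}}\,\Phi_{m,t}(z)\,,\end{align}
where
\begin{align}\label{Phib}|\Phi_{m,t}(z)|\le C(1+|z|)^{\alpha-1}\ \text{ for }z\le0\,,\qquad\Phi_{m,t}(z)\ge\frac{e^{4\kappa\sqrt z}}{Cz^2}\ \text{ for }C\le z<2m\,.\end{align}
For each $z\in\R$, $\Phi_{m,t}(z)$ converges as $m\to\infty$, uniformly in $t$, to a limit $\Phi_\kappa(z)$.
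\end{lem}
\begin{proof}
The first bound follows from $1=r(0)=\sum_kd_k/x_k$ and $x_k\ge k$. For $\zeta>0$, we have $\Pi_l(-\zeta)=1/\Pi_l(\zeta)$ and $|\Pi_l(\zeta)|\ge1$. Taking residues in \eqref{r} therefore gives $\log|d_k|\le\sum_{i\ne k}G(x_k,x_i)$, with the sum over the four blocks. Each term is at most $M=\log(Cm)$, because the points are at least one apart. The function $G(x_k,\cdot)\wedge M$ has total variation $2M$. By \eqref{count}, integration by parts and Lemma \ref{lem:pot}(i),
\[\log|d_k|\le\int_0^\infty G(x_k,x)\rho(x/m)\,dx+4M\le m+4M\,,\]
which proves the second bound. For $w<1$, we have
\[\sum_kd_k(x_k-w)^\alpha=-\frac{\sin(\pi\alpha)}{\pi}\int_0^\infty y^\alpha r(w-y)\,dy\,.\]
This holds term by term for $-1<\alpha<0$, and extends to $|\alpha|<1$ by analytic continuation. Hence \eqref{Phi} holds with $\Phi_{m,t}(z)=\int_0^\infty y^\alpha r((z-y)/(2m))\,dy$.

The $l$th factor of $r(w)$ equals
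\[\frac{\sinh\big(2\sum_{k\in A_l}\operatorname{artanh}\sqrt{w/x_k}\big)}{\beta_l\sqrt w}\ \text{ for }0<w<1\,,\qquad\frac{\sin\big(2\sum_{k\in A_l}\arctan\sqrt{|w|/x_k}\big)}{\beta_l\sqrt{|w|}}\ \text{ for }w<0\,.\]
Let $R(z)=(\sinh(\kappa\sqrt z)/(\kappa\sqrt z))^4$. We read off that $r(z/(2m))\to R(z)$ locally uniformly on $\R$, that $r(z/(2m))\ge R(z)$ for $0\le z<2m$, and that $|r(z/(2m))|\le1\wedge(\kappa^2z)^{-2}$ for $z<0$. This gives the first bound in \eqref{Phib} and, by dominated convergence, the limit. For large $z$, it also gives $\Phi_{m,t}(z)\ge\int_0^1y^\alpha R(z-y)\,dy-C(1+z)$, and the second bound in \eqref{Phib} follows.
\end{proof}

We take $\kappa=1/4$ and estimate $\theta$ by the last location at which the filter exceeds a threshold $\lambda$,
\begin{align}\label{est}\hat\theta_n(m,\lambda)=\frac1n\max\Big\{t\in m^{-1}\Z\cap[0,n-m^2]:\ \Big|\sum_jc^t_jX_{j/n}\Big|>\lambda\Big\}\,.\end{align}
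The value is zero if the set is empty or the filters are not defined. The filters do not involve any model parameter. To tune $m$ and $\lambda$, the first and the last of the increments $\Delta_j^nX=X_{j/n}-X_{(j-1)/n}$ suffice. Let $\hat m$ be the largest number of the form $2^k\log n$, $k\in\Z$, which does not exceed $\frac12\log|\Delta_1^nX/\Delta_n^nX|$, and set
\[\hat H=-\frac{\log|\Delta_1^nX|}{\log n}\,,\qquad\hat\lambda=\hat m^{-1}(n\hat m)^{-\hat H}\,.\]

\begin{theo}\label{thm:rate}Assume \eqref{A}.
\begin{enumerate}
\item[(i)] Let $m=\mu L$ and $\lambda=\lambda_0m^{-1}(nm)^{-H}$, with fixed $\mu\in(0,1)$ and $\lambda_0>0$. Then, for every $p>0$,
\[\limsup_{n\to\infty}\,\sup_{\theta\in\Theta}\E_\theta\big[\big(n\log (n)\,|\hat\theta_n(m,\lambda)-\theta|\big)^p\big]<\infty\,.\]
\item[(ii)] The feasible estimator satisfies $\hat\theta_n(\hat m,\hat\lambda)-\theta=\OO_{\P}(1/(n\log n))$, uniformly in $\theta\in\Theta$.
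\end{enumerate}
\end{theo}
\begin{proof}
(i) Set $\hat\tau=n\hat\theta_n(m,\lambda)$ and $T_t=(2m)^{H+1}Y(c^t)$. The condition in \eqref{est} reads $|T_t|>\lambda_1$ with a constant $\lambda_1>0$. The $L^2$-norm of $(j-\cdot)_+^{\tilde\alpha}-(i-\cdot)_+^{\tilde\alpha}$ is $C|j-i|^{\tilde H}$. Since the weights of $c^t$ sum to zero and lie in an interval of length $Cm$, Lemma \ref{lem:filter} gives, for any fixed $\kappa$,
\begin{align}\label{noise}\varepsilon\|\tilde f_{c^t}\|_{L^2(\R)}\le L^Ce^{-(1-\mu)L}\,.\end{align}
By \eqref{q} and \eqref{Phi}, there is $\nu>0$ such that, for $t>\tau-1$,
\begin{align}\label{var}0\le\Var(T_t)-\frac{\sin^2(\pi\alpha)}{\pi^2}\int_{-\infty}^{2m(\tau-t)}\Phi_{m,t}^2\le n^{-\nu}\,.\end{align}
It suffices to show, for each $p$, that $\P_\theta(m|\hat\tau-\tau|\ge x)\le Cx^{-p}$ for $C\le x\le nm$.

For $t=\tau+y/m$ with $y\ge1$, \eqref{Phib} and \eqref{var} give $\Var(T_t)\le Cy^{2\alpha-1}+n^{-\nu}$. A union bound with Gaussian tails yields
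\[\P_\theta(\hat\tau\ge\tau+x/m)\le\sum_{k\ge\lfloor x\rfloor}2e^{-k^{1-2\alpha}/C}+Cnm\,e^{-n^\nu/C}\le Cx^{-p}\,.\]

On the event $\{\hat\tau\le\tau-x/m\}$, we have $|T_t|\le\lambda_1$ at all scanned locations $t>\tau-x/m$. If $C\le x\le m$, the first of them has $\Var(T_t)\ge e^{\sqrt x/C}$ by \eqref{Phib} and \eqref{var}. The event then has probability at most $Ce^{-\sqrt x/C}$. By monotonicity, the bound at $x=m$ also settles the range $m\le x\le m^4$. If $m^4<x\le m\tau$, the interval $(\tau-x/m,\tau)$ contains the locations and supports of $N\ge\sqrt x/C$ filters with disjoint supports. Linear combinations $c$ of them satisfy $q_\tau(c)=\int_{\R}f_c^2$. By Lemma \ref{lem:basic}(i) and $\|c^t\|\ge1/2$, the covariance matrix of the corresponding $T_t$ has all eigenvalues at least $m^2/C$. The event therefore has probability at most $(C/m)^N\le e^{-\sqrt x/C}$. For $x>m\tau$, it is empty.

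(ii) The first integral in \eqref{model} contributes $\OO(n^{-2})$ to the variance of $\Delta_n^nX$. Hence, uniformly in $\theta$,
\[\log|\Delta_1^nX|=-H\log n+\OO_{\P}(1)\,,\qquad\log|\Delta_n^nX|=-\tilde H\log n+\OO_{\P}(1)\,.\]
With probability tending to one, $\hat m$ is one of at most two values $\mu L$, with $\mu\in[1/4,1/2]$ not depending on $n$. Moreover, $(\hat H-H)\log(n\hat m)=\OO_{\P}(1)$. So, with probability arbitrarily close to one, $\hat\lambda$ lies between two thresholds of the form used in (i). Since \eqref{est} is monotone in $\lambda$, the claim follows from (i).
\end{proof}

\section{The limit space of contrasts\label{sec:4}}
Call a sequence $(\theta_n)$ \emph{regular} if it stays in a compact subset of $(0,1)$ and $\tau=n\theta_n$ eventually satisfies $\dist(\tau,\Z)\ge\eta$ for some $\eta>0$. We fix such a sequence and magnify the neighborhood of the break,
\[F_c(z)=\frac{1}{\sqrt{2L}}\,f_c\Big(\tau+\frac{z}{2L}\Big)\,,\qquad \NN(c)=\varepsilon^2\int_\tau^\infty\tilde f_c^{\,2}\,,\qquad q_\tau(c)=\int_{-\infty}^0F_c^2+\NN(c)\,.\]
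The restriction of $F_c$ to $[-\eta L,\eta L]$ extends analytically to the disc $|z|\le\eta L$. We use the same symbol for this extension.

Let $\BB$ be the space of entire functions $F$ which are real on $\R$, belong to $L^2(\R_-)$, and satisfy $|F(z)|\le C_Fe^{2\sqrt{|z|}}$. It carries the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\R_-)$. With
\[\JJ(x)=J_0(2\sqrt x)=\sum_{k\ge0}\frac{(-x)^k}{(k!)^2}\,,\qquad\UU\phi(z)=\int_0^1\JJ(-sz)\phi(s)\,ds\,,\]
the map $\UU$ is an isometry from $L^2(0,1)$ onto $\BB$. This is the content of the Plancherel and Paley--Wiener theorems for the radial function $x\mapsto F(-|x|^2)$ on $\R^2$, see Chapters III and IV of \cite{sw}. The next two propositions show that $\BB$ is the limit of the spaces of contrasts.

\begin{prop}\label{prop:comp}Let $c=c^{(n)}$ be contrasts with $q_\tau(c)\le1$. Then every subsequence of $(F_c)$ has a further subsequence which converges locally uniformly on $\CC$ to an element of $\BB$.
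\end{prop}
\begin{proof}
We pass to the entire function $S(s)=\sin(\pi s)\sum_jc_j/(j-s)$. It has exponential type at most $\pi$, satisfies $|S(j)|=\pi|c_j|$, and is bounded by $\pi\|c\|$ on $\R$.

\emph{Step 1: a weak bound to the left of $\tau$.} For $\varphi\in C_c^\infty(-\infty,\tau)$, let $\chi(s)=\varphi(s)\sin(\pi s)$ and $\psi(s)=\int_0^\infty y^{-\alpha}\chi''(s+y)\,dy$. Then $\psi$ vanishes on $[\tau,\infty)$. With $\hat\chi(\omega)=\int e^{-i\omega s}\chi(s)\,ds$, we have
\[\hat\psi(\omega)=\Gamma(1-\alpha)(-i\omega)^{1+\alpha}\hat\chi(\omega)\,,\qquad\hat f_c(-\omega)=\Gamma(1+\alpha)(i\omega)^{-1-\alpha}\sum_jc_je^{i\omega j}\,.\]
The product of the two powers is $-\cos(\pi\alpha)+i\sin(\pi\alpha)\sgn(\omega)$, and $-i\sgn(\omega)$ is the multiplier of the Hilbert transform. Since $\chi$ vanishes on $\Z$ and $\Gamma(1+\alpha)\Gamma(1-\alpha)=\pi\alpha/\sin(\pi\alpha)$, Plancherel's theorem gives
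\[\int f_c\psi=-\alpha\sum_jc_j\int\frac{\chi(s)}{j-s}\,ds=-\alpha\int S\varphi\,.\]
As $\alpha\ne0$ and $\int_{-\infty}^\tau f_c^2\le1$, it follows that
\begin{align}\label{weak}\Big|\int S\varphi\Big|\le C\|\varphi\|_{W^{2,2}}\,.\end{align}
By density, \eqref{weak} holds for all $\varphi\in W^{2,2}(\R)$ with compact support in $(-\infty,\tau]$.

\emph{Step 2: a uniform bound to the left of $\tau$.} Lemma \ref{lem:basic}(ii) gives $\|c^+\|\le Ce^L$. Thus $\int_\tau^\infty f_c^2\le n^C$, and Lemma \ref{lem:basic}(i) gives $\|c\|\le n^C$. Take any collection of at most $n+1$ unit intervals $I\subset(-\infty,\tau]$ with disjoint interiors, and let $N=\lceil\log n\rceil$. By Bernstein's inequality, $S$ differs on $I$ from a Taylor polynomial $P_I$ of degree less than $N$ by at most $n^C\pi^N/N!\le n^{-2}$. Let $w_I$ be the squared product of the distances to the endpoints of $I$, and zero outside $I$. Set $\varphi=\sum_IP_Iw_I$ and $M^2=\sum_I\max_IP_I^2$.

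Markov's inequality for polynomials gives $\|\varphi\|_{W^{2,2}}\le CN^4M$. It also shows that $|P_I|$ is at least half its maximum on a subinterval of length $N^{-2}/C$. With \eqref{weak}, we obtain
\[C^{-1}N^{-6}M^2\le\sum_I\int P_I^2w_I\le\Big|\int S\varphi\Big|+M\le CN^4M\,.\]
Hence $M\le CN^{10}$. A single interval gives $|S|\le L^C$ on $(-\infty,\tau]$, and the intervals $[j-1,j]$, $0\le j<\tau$, give $\|c^-\|\le L^C$. Let
\[r^+(w)=\sum_{j>\tau}\frac{c_j}{j-\tau-w}\,,\qquad S^+(w)=\sin(\pi(\tau+w))\,r^+(w)\,.\]
We have shown that $|S^+|\le L^C$ on $\R_-$. Also, $|S^+|\le\pi\|c^+\|\le Ce^L$ on $\R$.

\emph{Step 3: growth near $\tau$.} We apply Lemma \ref{lem:pot}(ii) to $L^{-C}S^+$. The function $\re\sqrt{8Lw}=2\sqrt{L(|w|+\re w)}$ is non-decreasing in $\re w$ and varies by $\OO(1)$ over distances $\OO(1/L)$. We conclude that
\begin{align}\label{rplus}|r^+(w)|\le L^Ce^{\re\sqrt{8Lw}}\,,\qquad\re w\le3\eta/4\,,\quad|\im w|\le1\,.\end{align}
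Indeed, outside the discs of radius $1/L$ around the zeros of the sine, we divide by the sine. Inside those discs which meet the half-strip, $r^+$ is analytic and the maximum principle applies.

Let $f^+(w)=\sum_{j>\tau}c_j(j-\tau-w)^\alpha$, which equals $f_c(\tau+w)$ for $-\eta<w<\eta$. For $|w|\le\eta/2$, let $\Gamma_w$ be the suitably oriented boundary of the $1/L$-neighborhood of the ray $w+\R_-$. The residue theorem in the exterior of this neighborhood gives
\[(f^+)''(w)=\frac{\alpha(\alpha-1)}{2\pi i}\int_{\Gamma_w}(\zeta-w)^{\alpha-2}r^+(\zeta)\,d\zeta\,.\]
Since $\int_{\Gamma_w}|\zeta-w|^{\alpha-2}|d\zeta|\le CL^{1-\alpha}$, the bound \eqref{rplus} carries over to $(f^+)''$ on this disc. Together with $\int_{-\eta/2}^0(f^+)^2\le1$, it implies that $|f^+(0)|+|(f^+)'(0)|\le L^C$. Integrating twice along rays from zero, we arrive at
\begin{align}\label{poly}|F_c(z)|\le L^Ce^{2\re\sqrt z}\,,\qquad|z|\le\eta L\,.\end{align}

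\emph{Step 4: removing the factor $L^C$.} Consider $\Psi(\zeta)=\zeta F_c(\zeta^2)^2e^{-4\zeta}$ on the half-disc $\re\zeta\ge0$, $|\zeta|\le\sqrt{\eta L}$. By \eqref{poly}, $|\Psi|\le L^C$. The integral of $|\Psi|$ over the diameter is $\int_{-\eta L}^0F_c^2\le1$. Harmonic measure at $\zeta$ has density at most $1/(\pi\re\zeta)$ on the diameter and gives mass at most $C|\zeta|/\sqrt L$ to the arc. Subharmonicity and Jensen's inequality yield
\[\log|\Psi(\zeta)|\le\log(1+1/\re\zeta)+C|\zeta|\,L^{-1/2}\log L\,.\]
As $F_c(\zeta^2)$ is even, we obtain on the whole disc that
\[\log|F_c(\zeta^2)|\le\big(2+CL^{-1/2}\log L\big)|\zeta|-\tfrac12\log|\zeta|+\tfrac12\log(1+1/|\re\zeta|)\,.\]
The averages of the last two terms over unit discs are bounded above. The sub-mean value property thus gives $|F_c(z)|\le C\exp((2+CL^{-1/2}\log L)\sqrt{|z|})$ for $\sqrt{|z|}\le\sqrt{\eta L}-1$. Montel's theorem and Fatou's lemma complete the proof.
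\end{proof}

\begin{prop}\label{prop:rec}For every $F\in\BB$, there are contrasts $c=c^{(n)}$ with $F_c\to F$ in $L^2(\R_-)$ and locally uniformly, and with $\NN(c)\to0$.
\end{prop}
\begin{proof}
Let $\BB_0$ be the set of $L^2(\R_-)$-limits of sequences $F_c$ with $\NN(c)\to0$. It is a linear space, and it is closed by a diagonal argument. By Proposition \ref{prop:comp}, $\BB_0\subset\BB$, and the convergence is automatically locally uniform.

Take $\kappa\in(0,1/2)$, $\mu\in(0,1)$ and $h\ge0$, and consider the filter with $m=\mu L$ at $t=\tau+h/(2L)$. Normalized by a constant times $L^{H+1}$, it satisfies $F_c(z)=\Phi_{m,t}(\mu(z-h))$ for $z<2L$. By Lemma \ref{lem:filter}, dominated convergence and \eqref{noise}, $\BB_0$ contains a function which equals $\Phi_\kappa(\mu(\cdot-h))$ on $\R$. The closed span $\mathcal M$ of all these functions is invariant under $F\mapsto F(\cdot-h)$ for $h\ge0$.

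Let $V\phi(s)=\int_s^1\phi$. The power series of $\JJ$ shows that $(\UU\phi)'=\UU V\phi$, and thus
\begin{align}\label{shift}(\UU\phi)(\cdot-h)=\UU e^{-hV}\phi\,,\qquad h\in\R\,.\end{align}
Differentiating at $h=0$, we see that $\UU^{-1}\mathcal M$ is invariant under $V$. The closed invariant subspaces of this Volterra operator are the spaces $L^2(0,a)$, $0\le a\le1$, see \cite{don}. For the corresponding $a$, all $F\in\mathcal M$ satisfy $F(z)=\OO(e^{2\sqrt{az}})$ as $z\to+\infty$. The lower bound in \eqref{Phib} forces $2\sqrt a\ge4\kappa\sqrt\mu$ for all $\kappa<1/2$ and $\mu<1$. Hence $a=1$, and $\BB_0=\BB$.
\end{proof}

\section{The limit likelihood ratio and the exact risk\label{sec:5}}
With a standard Brownian motion $W'$, define
\begin{align}\label{Lambda}\xi(x)=\int_0^1\JJ(xs)\,dW'_s\,,\qquad\Lambda(h)=\exp\Big(\frac12\int_0^h\big(\xi(x)^2-1\big)\,dx\Big)\,,\qquad x,h\in\R\,.\end{align}
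Up to scaling, the covariance function of $\xi$ is the Bessel kernel of order zero, which is known from the hard edge of random matrices. The process $\Lambda$ contains no model parameter.

\begin{theo}\label{thm:limit}Assume \eqref{A}, and let $(\theta_n)$ be regular. Let $\Lambda_n(h)$ be the likelihood ratio of the data for $\theta_n+h\delta_n$ against $\theta_n$. Then, under $\P_{\theta_n}$,
\[\Lambda_n\stackrel{d}{\longrightarrow}\Lambda\quad\text{in }C[-M,M]\text{ for every }M>0\,.\]
The Fisher information about $\theta$ at $\theta_n$ is $(2+o(1))(\tilde H-H)^2n^2\log^2(n)$.
\end{theo}
\begin{proof}
Set $\tau_h=\tau+h/(2L)$ and $\bar u_h=u_{\tau_h}/\sqrt{2L}$. Then $q_\tau(\bar u_0,c)=F_c(0)$ for all $c$. By \eqref{ext} and Proposition \ref{prop:comp}, $q_\tau(\bar u_0)$ is bounded. Along a subsequence, $F_{\bar u_0}$ thus converges to some $K\in\BB$, locally uniformly and weakly in $L^2(\R_-)$. Inserting the contrasts of Proposition \ref{prop:rec}, we find that $\langle K,F\rangle=F(0)$ for all $F\in\BB$. Since $\UU\phi(0)=\int_0^1\phi$, this means $K=\UU1$, and the whole sequence converges. Moreover,
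\[\int_{-\infty}^0F_{\bar u_0}^2+\NN(\bar u_0)=q_\tau(\bar u_0)=F_{\bar u_0}(0)\longrightarrow K(0)=1=\langle K,K\rangle\,.\]
Consequently, $F_{\bar u_0}\to K$ strongly in $L^2(\R_-)$, and $\NN(\bar u_0)\to0$.

The same argument applies at $\tau_{h_n}$ for any bounded sequence $(h_n)$. To return from $\tau_{h_n}$ to $\tau$, we use the locally uniform convergence for the first term of \eqref{q}. The second term changes by $\OO(1/L)$, by Lemma \ref{lem:basic}(ii). Hence, uniformly in $|h|\le M$,
\[q_{\tau_h}(\bar u_h)\to1\,,\qquad F_{\bar u_h}\to K(\cdot-h)\ \text{ in }L^2(\R_-)\,,\qquad\NN(\bar u_h)\to0\,.\]
Since $V^k1(s)=(1-s)^k/k!$, we have $e^{-hV}1(s)=\JJ(h(1-s))$. By \eqref{shift}, the Gaussian process $\xi_n(h)=Y(\bar u_h)$ satisfies
\[\E_{\theta_n}[\xi_n(h)\xi_n(h')]=q_\tau(\bar u_h,\bar u_{h'})\longrightarrow\int_0^1\JJ(hs)\JJ(h's)\,ds\,,\]
uniformly on $[-M,M]^2$. The covariance operators and their traces converge, so that $\xi_n\stackrel{d}{\longrightarrow}\xi$ in $L^2[-M,M]$. By \eqref{score},
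\begin{align}\label{dlog}\partial_h\log\Lambda_n(h)=\frac12\big(\xi_n(h)^2-q_{\tau_h}(\bar u_h)\big)-\frac{1}{4L}\big(Y(v_{\tau_h})^2-q_{\tau_h}(v_{\tau_h})\big)\,.\end{align}
Lemma \ref{lem:basic}(ii) gives $q_{\tau_h}(v_{\tau_h})\le C$. Together with Proposition \ref{prop:comp} at $\tau_h$, it also gives $q_\tau\le Cq_{\tau_h}$ for $|h|\le M$. The last term in \eqref{dlog} is therefore $\OO(1/L)$ in $L^2(\P_{\theta_n})$, uniformly in $h$. Integration and continuous mapping prove the first claim. At $h=0$, the variance of \eqref{dlog} tends to $1/2$. Dividing by $\delta_n^2$ gives the Fisher information.
\end{proof}

The limit score is $(\xi(0)^2-1)/2$ with $\xi(0)$ standard normal. In particular, local asymptotic normality fails, although the likelihood is smooth between observation times.

\begin{cor}\label{cor:low}Under \eqref{A}, the minimax rate is $1/(n\log n)$. Even for known $H,\tilde H,\sigma,\tilde\sigma$,
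\[\liminf_{n\to\infty}\,\inf_{\hat\theta}\,\sup_{\theta\in\Theta}\P_\theta\big(|\hat\theta-\theta|\ge\delta_n/2\big)\ge1/4\,.\]
\end{cor}
\begin{proof}
Take a regular sequence converging to an interior point of $\Theta$. As Theorem \ref{thm:limit} holds along every regular sequence, the Fisher information is $(1/2+o(1))\delta_n^{-2}$ uniformly on $[\theta_n,\theta_n+\delta_n]$. The laws at the two endpoints have total variation distance at most $8^{-1/2}+o(1)<1/2$, and the two-point argument applies. Theorem \ref{thm:rate} provides the matching upper bound.
\end{proof}

Finally, we determine the optimal constant, following the treatment of Bayes estimators by \cite{ih}. Theorem \ref{thm:rate} supplies the required control of the tails. Let $\bar\theta_n$ be the posterior mean for the uniform prior on $\Theta$, with the other parameters known, and set
\[Z=\frac{\int_{\R}h\Lambda(h)\,dh}{\int_{\R}\Lambda(h)\,dh}\,.\]

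\begin{prop}\label{prop:bayes}Assume \eqref{A}. Along regular sequences in a compact subset of the interior of $\Theta$, we have $(\bar\theta_n-\theta_n)/\delta_n\stackrel{d}{\longrightarrow}Z$. The absolute constant $\E[Z^2]$ is positive and finite, and
\[\inf_{\hat\theta}\frac{1}{|\Theta|}\int_\Theta\E_\theta\big[(\hat\theta-\theta)^2\big]\,d\theta=\frac{\E[Z^2]+o(1)}{4(\tilde H-H)^2\,n^2\log^2(n)}\,.\]
\end{prop}
\begin{proof}
We have $(\bar\theta_n-\theta_n)/\delta_n=\int h\Lambda_n/\int\Lambda_n$, where all integrals are restricted to $\theta_n+h\delta_n\in\Theta$. Let $\hat\theta_n$ be an estimator from Theorem \ref{thm:rate}(i), and let $D_M=\{|\hat\theta_n-\theta_n|\le M\delta_n/2\}$, $M\ge1$. The bound on fourth moments gives $\P_{\theta_n}(D_M^c)\le CM^{-4}$ and
\[\E_{\theta_n}\Big[\mathbf 1_{D_M}\int_{|h|>M}|h|\Lambda_n(h)\,dh\Big]=\int_{|h|>M}|h|\,\P_{\theta_n+h\delta_n}(D_M)\,dh\le C\int_M^\infty h^{-3}dh\,.\]
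The tail integrals thus tend to zero in probability as $M\to\infty$, uniformly in large $n$. By Theorem \ref{thm:limit}, the same holds for $\Lambda$. Hence $Z$ is well defined, and the convergence in distribution follows. The two-point bound in the proof of Corollary \ref{cor:low} excludes that $Z=0$ almost surely.

Now let $\theta$ be uniform on $\Theta$, so that $\bar\theta_n$ attains the infimum. The convergence just proved is uniform over those $\theta$ for which $\dist(n\theta,\Z)\ge\eta$ and $\dist(\theta,\partial\Theta)\ge\eta$. These have prior probability $1-\OO(\eta)$. Therefore, $(\bar\theta_n-\theta)/\delta_n\stackrel{d}{\longrightarrow}Z$ under the joint law. Since $\bar\theta_n-\hat\theta_n$ is the conditional expectation of $\theta-\hat\theta_n$ given the data, we have $\|\bar\theta_n-\theta\|_{L^4}\le2\|\hat\theta_n-\theta\|_{L^4}\le C\delta_n$. The second moments of $(\bar\theta_n-\theta)/\delta_n$ thus converge to $\E[Z^2]<\infty$.
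\end{proof}

\section{Discussion\label{sec:6}}
The information about the position of the break between two observation times comes from the memory of the old regime. There is no such memory if the regimes are independent or if $H=1/2$, and the new regime conceals it if $H\ge\tilde H$. In particular, a fixed change in the volatility alone cannot be dated below the sampling interval. In all remaining cases, the parameters affect the first-order precision only through $\tilde H-H$.

Theorem \ref{thm:rate} holds for all break dates in $\Theta$ and for unknown parameters. The limit law excludes break dates at distance $o(1/n)$ from the grid, and we have shown that the optimal constant is attained only when the other parameters are known. We do not have a closed form for $\E[Z^2]$. The results are asymptotic in $\log n$ and assume observations without measurement error. The filters were chosen to make the proofs short, and we make no claim about their finite-sample performance.

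\end{document}
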